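# Beyond One Half in Online Failure-Aware Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform recommends $s$ influencers to each arriving advertiser. Each recommendation succeeds with a known probability, influencers have capacities, and no outcome is ever observed. Chen et al. [2022] showed that a greedy algorithm obtains $1/2$ of the value of the best offline assignment, and that no deterministic algorithm does better.

We give a randomized algorithm with competitive ratio at least $0.54$ for arbitrary probabilities, arbitrary capacities and every $s$. When all capacities are at least $c$, we show that the best deterministic ratio is exactly $1-(1+1/c)^{-c}=1-1/e-\Theta(1/c)$. In the same setting, a randomized algorithm that knows the number of arrivals achieves $1-1/e-O(c^{-3/2})$. The randomized guarantees hold against an oblivious adversary, and we do not bound the running times of those two algorithms.

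## 1 INTRODUCTION

Advertisers on live streaming platforms rely on the platform to suggest influencers. A suggestion only starts a negotiation, which may fail and which ends long after further advertisers have arrived. Since an influencer can take on only so many campaigns, the platform must ration her without knowing how many she has accepted.

Chen et al. [2022] modelled this as the *failure-aware assignment problem* and proved that GREEDY has competitive ratio $1/2$. Their randomized algorithms do better in two special cases: when there are two arrivals and $s=1$, and when all capacities are equal and all nonzero probabilities are equal. To our knowledge, no ratio above $1/2$ was known for the unrestricted problem.

In Section 3, we find the optimal deterministic ratio for every minimum capacity $c$. It is at least $5/9$ for $c\ge2$. In Section 4, we prove our main result, a randomized ratio of $0.54$ on all instances. In Section 5, we show that randomness also reduces the distance to the upper bound $1-1/e$ from $\Theta(1/c)$ to $O(c^{-3/2})$. The probabilities and $s$ are arbitrary throughout.

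### 1.1 RELATED WORKS

With probabilities in $\{0,1\}$ and $s=1$, the problem is online $b$-matching. There Kalyanasundaram and Pruhs [2000] found the optimal deterministic ratio $1-(1+1/b)^{-b}$, and Section 3 averages their trade-off function over the unobserved outcomes. No randomized algorithm beats $1-1/e$, even for large $b$ [Karp et al., 1990, Mehta et al., 2007]. Devanur and Jain [2012] treat concave returns with divisible arrivals.

In online matching with stochastic rewards [Mehta and Panigrahi, 2012], outcomes are observed. Udwani [2026] obtains $0.591$ in that model. He also shows that algorithms without feedback cannot beat $1/2$ against an *adaptive* offline benchmark. Our analysis therefore has to use the fact that the offline assignment has no feedback either. Ratios tending to $1-1/e$ for large capacities are known, with feedback [Golrezaei et al., 2014, Albers and Schubert, 2024] and without it (see the discussion in Udwani [2026]).

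The closest technique is online correlated selection [Fahrbach et al., 2022]. Our tickets are a discrete form of the age-based priorities of Blanc and Charikar [2021] and Huang et al. [2026]. From the latter we also take the potential on ages, and the comparison with independent competitors, which goes back to Qiu and Singla [2022]. Choosing allocations by a minimax argument appears in Farhadi and Hajiaghayi [2026]. These works reach $0.556$ and $0.6$ for edge-weighted matching with free disposal, where the optimum needs one arrival per node. Here the optimum may combine many uncertain arrivals at one node, and each arrival needs $s$ distinct nodes. Lemmas 1, 3 and 4 address these two differences.

## 2 PROBLEM FORMULATION

There are $n$ nodes with integer capacities $c_j\ge1$, and $m$ arrivals. Arrival $i$ reveals $p_{i1},\dots,p_{in}\in[0,1]$ and must immediately be assigned $s\le n$ distinct nodes. Let $P_{ij}$ be independent Bernoulli variables with means $p_{ij}$, which are never observed. A node $j$ assigned to the set $S$ of arrivals has value
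$$f_j(S)=\mathbb E\min\Big\{\sum_{i\in S}P_{ij},\,c_j\Big\}.$$
This function is monotone and submodular. The objective is the total value of the nodes.

**Measurement** The instance is fixed in advance. Let $(S_j^*)_j$ be an optimal offline assignment, with value OPT, and let ALG be the algorithm's expected value. The competitive ratio is the infimum of $\mathrm{ALG}/\mathrm{OPT}$ over instances.

**Remark** Since $f_j(S)\le\min\{c_j,\sum_{i\in S}p_{ij}\}$, any $D\ge0$ and $\alpha\ge\max\{0,\gamma c_j-D\}$ satisfy
$$\alpha+\sum_{i\in S}\frac{p_{ij}D}{c_j}\ \ge\ \frac{f_j(S)}{c_j}(\alpha+D)\ \ge\ \gamma f_j(S).\tag{1}$$

## 3 DETERMINISTIC ALGORITHM

Let $\Gamma_c=1-(1+1/c)^{-c}$, which increases with $c$, and define
$$d_j(k)=c_j\big(1-(1+1/c_j)^{k-c_j}\big)^+ .$$
Let $N_j$ be the unobserved number of acceptances of node $j$ so far, and let $D_j=\mathbb E\,d_j(N_j)$. Our algorithm DISCOUNT assigns to arrival $i$ the $s$ nodes with the largest $p_{ij}D_j/c_j$. It runs in polynomial time by maintaining the distribution of each $N_j$.

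**Theorem 1.** *If all capacities are at least $c$, DISCOUNT has a competitive ratio of at least $\Gamma_c$.*

*Proof.* For every integer $k\ge0$, raising $k$ by one raises $\min\{k,c_j\}+d_j(k)$ by exactly $d_j(k)/c_j$. Hence assigning $j$ to $i$ raises the sum of its value and $D_j$ by $p_{ij}D_j/c_j$. Also, $D_j$ starts at $\Gamma_{c_j}c_j$ and never increases. Writing $D_j$ for its final value, the greedy rule gives
$$\mathrm{ALG}\ge\sum_j\Big(\Gamma_{c_j}c_j-D_j+\sum_{i\in S_j^*}\frac{p_{ij}D_j}{c_j}\Big).$$
Now apply (1). □

This is optimal for every $c$. Kalyanasundaram and Pruhs [2000] show that no deterministic algorithm beats $\Gamma_c$ even when $s=1$, all capacities equal $c$, and all probabilities are $0$ or $1$.

## 4 RANDOMIZED ALGORITHM

Put $\Gamma=0.54$. Since $\Gamma_2=5/9>\Gamma$, only nodes of capacity one need a new idea. We make the assignments of such a node negatively correlated over time. The arrival and node indices are dropped when they are clear.

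**Plans.** A *plan* for an arrival consists of numbers $z_j\in[0,1]$ with sum $s$, and a mode for each node. The mode is *plain* or *ticketed*, and the latter is allowed only if $c_j=1$ and $z_j\le1/3$. Put $y=3z$ in ticketed mode and $y=0$ in plain mode.

**Tickets and types.** Each node keeps an independent *label* $u$, initially uniform on $[0,1]$. At each arrival it draws a fresh uniform $\xi\in[0,1]$. If $\xi<y$, the node has a *ticket* and its label becomes $\xi$. Otherwise the label becomes $y+(1-y)u$. The label thus stays uniform.

The plans divide $[0,1]$ into finitely many intervals, called *cells*: one for each possible time of the last ticket, and one for no ticket so far. Given the ticket history, the label is uniform on its cell. A node without a ticket has the lowest *type*. The type of a node with a ticket is the cell of its old label, and cells further right are higher. Types of probability zero are discarded.

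The *target* $\pi$ is a function of the type:

- in plain mode, $\pi=z$;
- in ticketed mode without a ticket, $\pi=z/7$;
- with a ticket, $\pi$ is the average of $z/7+6u^2/7$ over the cell.

Thus $\pi$ is nondecreasing and has mean $z$. In the *reference process* of a node, given its types, the node is assigned to each arrival independently with probability $\pi$. The law of this process depends only on the plans.

**Potentials.** Each node has a number $D$. Primes denote values after the current arrival.

If $c_j\ge2$, let $D=\mathbb E\,d_j(N_j)$ in the reference process, and let $r=pD'/c_j$.

If $c_j=1$, let $q=\prod(1-p\pi)$ over past arrivals, and define the measure $\nu(A)=\mathbb E[q\,\mathbf 1\{u\in A\}]$. Its density is at most one and is constant on cells. The node's reference value is $1-Q$, where $Q=\nu([0,1])$. Define
$$v(u)=0.437+0.119u+0.1425u^2,\qquad H=\int v\,d\nu,\qquad x=0.544-H\ge0,$$
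$$\chi(H)=\min\{0.54-0.845x,\ \ 0.5412-0.92x,\ \ 0.544-x\}.$$
Initially $x=0$ and $D=\Gamma$. We update $D'=\min\{D,\chi(H')\}$ and put $r=r_p(D')$, where
$$r_p(D)=\Gamma\big(p-t\min\{t,p\}\big)\qquad\text{for }D=\Gamma(1-t^2),\ t\in[0,1].$$
The function $r_p$ is nondecreasing, and $r_p(D)\le pD$. It equals $D-\Gamma(1-p)$ if $t\le p$, and $\Gamma p(1-t)$ if $t\ge p$.

For every node, let $G$ be the increase of its reference value plus $D'-D$.

---

**Algorithm 1** TICKET

When an arrival comes:

1. Draw a plan from a distribution under which $\mathbb E\sum_jG_j\ge\mathbb E\sum_{j\in O}r_j$ for every set $O$ of $s$ nodes. The distribution depends only on the input so far and the earlier plans.
2. Draw the tickets, and independently draw a priority order as in Lemma 1.
3. Assign the $s$ nodes whose pairs (node, type) come first in that order.

---

**Theorem 2.** *TICKET is well defined and has a competitive ratio of at least $0.54$ for all probabilities, all capacities and all $s$.*

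We prove four lemmas first. A *priority order* is a linear order on the pairs (node, type) in which the higher types of each node precede its lower types. The first lemma is an implementation result in the style of Border [1991].

**Lemma 1.** *For every plan there is a distribution over priority orders under which each node, given its type, is selected with probability $\pi$.*

*Proof.* Let $\varphi(z,b)=z(1-(1-b)^{1/z})$, with $\varphi(0,b)=0$.

*Step 1: every event $B$ of the form "the type is at least $\tau$" satisfies $\mathbb E[\pi;B]\le\varphi(z,\Pr B)$.* This is clear if $B$ is certain. Otherwise $B$ says that there is a ticket and $u\ge1-a$, for some $a$. With $w=1-a$, the claim reads
$$7(1-ya)^{3/y}\le(1-ya)+6w^3.\tag{2}$$
If $a\ge2/3$, then $(1-ya)^{3/y-1}\le(1-2z)^{(1-z)/z}\le e^{-2}<1/7$, and (2) follows.

If $a\le2/3$, bound the left side by $7e^{-3a-3ya^2/2}$. This bound is convex in $y$, so it suffices to check $y=0$ and $y=1$.

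- For $y=0$ we need $(1+6w^3)e^{3a}\ge7$. Equality holds at $a=0$, and the derivative has the sign of $1-6w^2+6w^3\ge1/9$.
- For $y=1$ we need $(w+6w^3)e^{3a+3a^2/2}\ge7$. The derivative in $a$ has the sign of $-1+6w-21w^2+36w^3-18w^4$. This polynomial increases in $w$, since its derivative is $6(1-w)(1-6w+12w^2)$. So the minimum is at $a=0$ or $a=2/3$, where the values are $7$ and $\frac59e^{8/3}>7$.

*Step 2: if $Y$ counts independent events of probabilities $b_j$, then $\mathbb E\min\{s,Y\}\ge\sum_j\varphi(z_j,b_j)$.* By continuity assume $b_j=1-e^{-\lambda_j}<1$. Start with $J=\emptyset$, and put $k=s-|J|$ and $\theta=\sum_{j\notin J}\lambda_j/k$. While some $j\notin J$ has $\lambda_j>\theta$, move it into $J$. Each move lowers $\theta$, and the process stops with $k\ge1$.

Put $\mu=1-e^{-\theta}-\theta e^{-\theta}$. The function $z(1-e^{-\lambda/z})$ is concave and homogeneous. Its tangents bound $\varphi(z_j,b_j)$ by $\mu z_j+e^{-\theta}\lambda_j$ for $j\notin J$, and by $b_j-\mu(1-z_j)$ for $j\in J$. Therefore
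$$\sum_j\varphi(z_j,b_j)\le\sum_{j\in J}b_j+k(1-e^{-\theta}).$$
Let $Y'$ count the events outside $J$. Moving two of their parameters $\lambda_j$ apart, with the sum fixed, preserves the probability that neither event occurs and lowers the probability that both occur. Repeating this within $[0,\theta]$ leaves $k$ events of parameter $\theta$. So $\mathbb E\min\{k,Y'\}\ge k(1-e^{-\theta})$. Since $\min\{s,Y\}\ge(Y-Y')+\min\{k,Y'\}$, Step 2 follows.

*Step 3.* If the lemma fails, separation gives weights $w_j(\text{type})$ for which $\sum_j\mathbb E[w_j\pi_j]$ exceeds the expected selected weight under every priority order. Let $\bar w_j$ be the $L^2$ projection of $w_j$ onto nondecreasing functions. It averages $w_j$ over blocks of consecutive types, and $\mathbb E[w_j\pi_j]\le\mathbb E[\bar w_j\pi_j]$. Adding a constant to all weights, assume $\bar w\ge0$.

Order the pairs by decreasing $\bar w$, keeping each block contiguous. Selection probabilities are then constant on blocks. So the expected selected weight is
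$$\int_0^\infty\mathbb E\min\{s,\#\{j:\bar w_j>\lambda\}\}\,d\lambda\ \ge\ \sum_j\mathbb E[\bar w_j\pi_j]$$
by Steps 1 and 2, a contradiction. □

**Lemma 2.** *Given all plans, the expected value of every node is at least its reference value.*

*Proof.* Let $u$ be the label a node holds when an arrival comes, and let $g$ be a nondecreasing function of its earlier types. We claim that
$$\mathbb E[g\,\mathbf 1\{u\ge\theta\}]\le(1-\theta)\,\mathbb Eg.\tag{3}$$
We use induction on time; the first arrival is trivial. Let $g_0\le g_1$ be the means of $g$ without and with a ticket at the previous arrival, whose ticket probability is $y$.

- If $\theta\ge y$, the event requires no ticket and a previous label of at least $(\theta-y)/(1-y)$. Induction bounds the left side by $(1-\theta)g_0$.
- If $\theta<y$, the left side is $(1-y)g_0+(y-\theta)g_1\le(1-\theta)((1-y)g_0+yg_1)$.

This proves (3).

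Fix a node $j$. For another node $k$, replace its types by independent copies with the same marginals, from the last arrival to the first. When treating arrival $i$, condition on the priority orders, the types of all nodes other than $k$, and the types of $k$ after $i$.

The value of $j$ is $f_j(W)+Xg$. Here $W$ is the set of its assignments other than $i$, the variable $X$ indicates assignment to $i$, and $g=f_j(W\cup\{i\})-f_j(W)$. Higher types of $k$ shrink $W$, so $g$ is nondecreasing in them by submodularity. Either $X$ is constant, or $1-X$ indicates that $k$ has a ticket and a label above a threshold. By (3), $\mathbb E[Xg]\ge\mathbb EX\,\mathbb Eg$. Hence the replacement does not increase the expected value of $j$.

After doing this for every $k\ne j$, Lemma 1 shows that $j$ follows its reference process. □

**Lemma 3.** *For every node, every history of plans and every $z\in[0,1]$, some allowed mode has $G\ge zr$.*

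*Proof.* If $c_j\ge2$, the identity in the proof of Theorem 1 gives $G=zpD/c_j\ge zr$. So let $c_j=1$, and assume $z>0$ and $Q>0$, the other cases being trivial.

A plain step multiplies $\nu$ by $1-pz$ and gains $pzQ$. A ticketed step gains $pz\int(1+18u^2)\,d\nu/7$. This is at least $pzQ$, because (3) with $g=-q$ gives $\int u^2d\nu\ge Q/3$.

*Step 1: $H\le0.6Q$.* We show inductively that $\int u\,d\nu\le2Q/3$ and $\int u^2d\nu\le0.54Q$, which suffices. These hold initially, and plain steps preserve them.

Up to the factor $1-pz/7$, a ticketed step moves $(1-y)\nu$ by the map $u\mapsto y+(1-y)u$ and adds mass $y(1-w)Q$ uniformly on $[0,y]$. Here
$$0\le w=\frac{6p\int u^2d\nu}{(7-pz)Q}\le\frac12 .$$
Up to the same factor, $\int(u-2/3)\,d\nu'/Q$ and $\int(u^2-0.54)\,d\nu'/Q$ are at most, respectively,
$$\frac{y(1-y)}3+\frac y2\Big(\frac y2-\frac23\Big)=-\frac{y^2}{12},$$
$$y(1-y)\frac{38+31y}{150}+\frac y2\Big(\frac{y^2}3-0.54\Big)=-y\Big(\frac1{60}+\frac{7y}{150}+\frac{y^2}{25}\Big).$$
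Both are nonpositive.

*Step 2: if $\chi(H)=\Gamma(1-t^2)$ is attained by the term of slope $\lambda\in\{0.845,0.92,1\}$ in $H$, then*
$$Q-\lambda H\ge\Gamma(1-t).\tag{4}$$
For $x\ge0.139$ we have $\lambda=1$ and $t\ge1/2$. Step 1 then gives $Q-H\ge2H/3\ge H/(1+t)=\Gamma(1-t)$.

For smaller $x$, use $x=\int v\,(du-d\nu)\ge0.437(1-Q)$. It yields $Q-\lambda H\ge1-2.29x-\lambda(0.544-x)$. On each piece of $\chi$ this bound is affine in $x$ and $\Gamma(1-t)$ is convex, so the endpoints suffice:

| $\lambda$ | endpoints $x$ | left side at least | right side at most |
|---|---|---|---|
| 0.845 | 0, 0.016 | 0.5403, 0.517 | 0.54, 0.455 |
| 0.92 | 0.016, 0.035 | 0.477, 0.451 | 0.455, 0.4107 |
| 1 | 0.035, 0.139 | 0.4108, 0.276 | 0.4107, 0.27 |

*Step 3: a ticketed step satisfies*
$$(1-z)(\text{gain}+H'-H)\ge z\Theta,\qquad\text{where }\Theta=D-pzQ-\Gamma(1-p).\tag{5}$$
Let $\bar v=0.437+0.0595y+0.0475y^2$ be the mean of $v$ on $[0,y]$. Define $\Delta$ by $(1-y)v(y+(1-y)u)+y\bar v=v(u)+y\Delta(u)$, so that
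$$\Delta=(0.119+0.083y-0.095y^2)+(0.047-0.451y+0.285y^2)u-0.1425(3-3y+y^2)u^2 .$$
Note that $\int_0^1\Delta\,du=0$. With $7h=(21-y)\Delta+18u^2(1-\bar v)+1-v$, the update of $\nu$ gives
$$\text{gain}+H'-H=pz\int h\,d\nu+3(1-p)z\int\Delta\,d\nu.\tag{6}$$
We claim that for all $u,y\in[0,1]$,
$$(1-z)h\ge v-z\qquad\text{and}\qquad(3-y)\Delta\le0.845\,v.\tag{7}$$

For the first inequality, write $21((1-z)h+z-v)=\sum_{k=0}^4\binom4ky^k(1-y)^{4-k}B_k(u)$. The coefficients of $B_k$, rounded down, are as follows.

| $k$ | $1$ | $u$ | $u^2$ |
|---|---|---|---|
| 0 | 0.009 | 0.105 | 0.049 |
| 1 | 2.211 | −7.251 | 6.046 |
| 2 | 3.104 | −9.802 | 8.517 |
| 3 | 3.278 | −9.372 | 8.636 |
| 4 | 3.229 | −7.497 | 7.438 |

The first row is positive and the other rows have negative discriminants.

For the second inequality, $0.845v-(3-y)\Delta=A_0+A_1u+A_2u^2$, where $A_2>0$ and
$$A_0=0.012265-0.13y+0.368y^2-0.095y^3,$$
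$$A_1=-0.040445+1.4y-1.306y^2+0.285y^3 .$$
For $y\le1/5$ we have $A_0\ge0.012265-0.13y+0.349y^2>0$, and $A_0$ increases on $[1/5,1]$. The polynomial $A_1$ is concave and is positive at $0.04$ and at $1$. This settles $y\ge0.04$. For $y\le0.04$, the expression is at least $0.007-0.041u+u^2>0$. Hence (7) holds.

By (7), $(1-z)\int h\,d\nu\ge H-zQ\ge D-zQ$, and
$$3(1-z)\int\Delta\,d\nu=-\int(3-y)\Delta\,(du-d\nu)\ge-0.845x\ge D-\Gamma .$$
Substituting into (6) proves (5).

*Step 4.* If a mode has $D'=D$, then $G\ge pzQ\ge zr$, and we are done. So assume that each mode considered has $D'=\chi(H')<D\le\chi(H)$. We use subscripts P and T for the two modes, and write $D'_{\rm P}=\Gamma(1-t_{\rm P}^2)$ and $D'_{\rm T}=\Gamma(1-t_{\rm T}^2)$.

Let $\lambda$ be the slope of a term attaining $\chi(H'_{\rm P})$. Applying (4) to the new state gives
$$G_{\rm P}\ge pz(Q-\lambda H)\ge z\Gamma p(1-t_{\rm P}).\tag{8}$$
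So the plain mode works if $t_{\rm P}\ge p$. It also works if $z\ge1/3$, since Step 1 then gives $G_{\rm P}\ge\frac23pzH\ge pz(1-z)H\ge zpD'_{\rm P}$.

Suppose it fails. Then $z<1/3$, $t_{\rm P}<p$ and $G_{\rm P}<z(D'_{\rm P}-\Gamma(1-p))$. As $D'_{\rm P}=D+G_{\rm P}-pzQ$, this means $(1-z)G_{\rm P}<z\Theta$.

The slopes of $\chi$ are at most one, so (5) gives $(1-z)G_{\rm T}\ge z\Theta$. In particular, $G_{\rm T}>G_{\rm P}$. There are two cases.

- If $t_{\rm T}\le p$, then $r=D'_{\rm T}-\Gamma(1-p)\le\Theta+G_{\rm T}$, because the gain is at least $pzQ$. Thus $zr\le G_{\rm T}$.
- If $t_{\rm T}>p$, then $r=\Gamma p(1-t_{\rm T})\le\Gamma p(1-t_{\rm P})$. By (8), $zr\le G_{\rm P}<G_{\rm T}$. □

**Lemma 4.** *For $D\in[0,\Gamma]$ and any $p_1,\dots,p_k\in[0,1]$,*
$$\Gamma-D+\sum_ir_{p_i}(D)\ge\Gamma\Big(1-\prod_i(1-p_i)\Big).$$

*Proof.* We need $\sum_i(p_i-t\min\{t,p_i\})+\prod_i(1-p_i)\ge1-t^2$. The left side is nondecreasing in $p_i$ on $[t,1]$ and affine in $p_i$ on $[0,t]$. So assume that $l$ of the $p_i$ equal $t$ and the rest are zero. The case $l=0$ is clear. Otherwise the left side is $(1-t)(lt+(1-t)^{l-1})\ge(1-t)(1+t)$. □

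*Proof of Theorem 2.* Consider the game in which we choose a plan, an opponent chooses a set $O$ of $s$ nodes, and we receive $\sum_jG_j-\sum_{j\in O}r_j$. The plans form a compact set and the payoffs are continuous.

Against a distribution of $O$, play $z_j=\Pr[j\in O]$ with the modes from Lemma 3. The expected payoff is nonnegative. By the minimax theorem, the distribution in line 1 of TICKET exists.

Take $O$ to be the optimal choice for each arrival. Lemma 2 and telescoping give
$$\mathrm{ALG}\ge\mathbb E\sum_j\Big(D_j^{\rm initial}-D_j^{\rm final}+\sum_{i\in S_j^*}r_{ij}\Big).$$
Since $D_j$ never increases, each $r_{ij}$ is at least its value at $D_j^{\rm final}$. The $j$-th term is therefore at least $\Gamma f_j(S_j^*)$, by Lemma 4 if $c_j=1$ and by (1) if $c_j\ge2$. □

## 5 SMOOTHING ALGORITHM

In this section all capacities are at least $c$, and $m$ is known. Put $\Gamma_\infty=1-1/e$. We may assume that $c$ exceeds an absolute constant.

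Two kinds of variance cost value: that of the rounding and that of the outcomes. We suppress the first by vector balancing. We charge most of the second to OPT, which suffers from it too. We use the following theorem.

**Theorem (Kulkarni et al., 2024).** *For vectors $v_1,\dots,v_T$ of Euclidean norm at most one, fixed in advance and revealed one at a time, an online algorithm can choose signs $\epsilon_t$ so that $\mathbb E\exp(\langle\sum_t\epsilon_tv_t,w\rangle^2/100)\le2$ for every unit vector $w$.*

Let $M\in[c,2c)$ be a power of two, and let $K$ be the absolute constant fixed in Lemma 5. We split each arrival into $M$ *pieces*.

A node of capacity $C$ keeps numbers $\ell$ and $V$, initially zero. Receiving a piece adds $\varepsilon=p/M$ to $\ell$. If $\ell<C$ beforehand, it also adds $\varepsilon(1-p)$ to $V$. Let $Z$ have density $e^{-|z|}/2$, and define
$$\sigma=K\sqrt{V+81K^2},\qquad d(y)=C(1-e^{y/C-1})^+,\qquad D=\mathbb E\,d(\ell+\sigma Z),$$
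$$F=\mathbb E\min\{\ell+\sigma Z,C\}=\min\{\ell,C\}-\tfrac\sigma2e^{-|\ell-C|/\sigma}.$$
Note that $\sigma=O(\sqrt C)$. A subscript $0$ denotes initial values.

Put $R=4K^2\sqrt C$. The node's *bid* is the *reduced* amount $p(D-K^2(1-p))/C$ if $2R\le D\le\Gamma_\infty C-2R$, and $pD/C$ otherwise.

---

**Algorithm 2** SMOOTH

When arrival $i$ comes:

1. Give each piece in turn to the $s$ highest bidders. Let $x_j$ be the fraction of pieces that node $j$ receives.
2. Let $a_j=p_{ij}e_j+p_{ij}(1-p_{ij})e_{n+j}\in\mathbb R^{2n}$. For $b=\log_2M,\dots,1$, pair up the coordinates of $x$ that are odd multiples of $2^{-b}$. For each pair $(j,k)$, send $(a_j-a_k)/2$ to the $b$-th independent copy of the balancing algorithm. Given its sign $\epsilon$, add $\epsilon2^{-b}$ to $x_j$ and subtract it from $x_k$.
3. Assign the $s$ nodes with $x_j=1$.

---

Line 2 is the standard digit-by-digit rounding. The pairing exists because $\sum_jx_j=s$. Each copy uses $T=mn$, padded with zero vectors, and multiplies all its signs by one fair random sign.

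**Theorem 3.** *If all capacities are at least $c$ and $m$ is known, SMOOTH has a competitive ratio of at least $1-1/e-O(c^{-3/2})$. The implied constant is absolute.*

**Lemma 5.** *For a suitable absolute constant $K$, each node has expected value at least $(1-c^{-2})(F-F_0)$.*

*Proof.* Let $N$ be the node's number of acceptances. The input of each copy is independent of its own randomness, so the random signs give $\mathbb EN=\ell$.

The conditional mean and variance of $N$, given the assignment, differ from their fractional counterparts by errors of subgaussian norm at most $\sum_b10\cdot2^{1-b}\le20$. The fractional variance is at most $V+(\ell-C)^+$. Also, $\mathbb Ee^{\lambda(P-p)}\le e^{\lambda^2p(1-p)}$ for a Bernoulli variable $P$ of mean $p$ and $|\lambda|\le1$. Hence, for an absolute constant $\kappa\ge1$,
$$\mathbb Ee^{\lambda(N-\ell)}\le\kappa\,e^{\lambda^2(V+(\ell-C)^+)}\qquad(|\lambda|\le1).$$

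Take $\lambda=\pm1/\tau$ with $\tau=2\sqrt{V+1}$, and use $y^+\le\tau e^{y/\tau}$. This bounds $\mathbb E(N-C)^+$ when $\ell\le C$, and $\mathbb E(C-N)^+$ when $\ell>C$, by $\kappa e^{1/4}\tau e^{-|\ell-C|/(2\tau)}$. With $K=6\kappa$, the value is therefore at least $F$.

If $\ell\ge c^{-5}$, then $F\ge c^{-5}/2$, while $|F_0|$ is exponentially small in $C$. The lemma follows in this case.

If $\ell<c^{-5}$, the probabilities of the arrivals with $x_j>0$ sum to at most $M\ell$. So $\mathbb E(N-C)^+\le(M\ell)^2/2\le c^{-2}\ell$, while $F-F_0\le\ell$. □

**Lemma 6.** *Let $N$ be a sum of independent Bernoulli variables, with mean $L$ and variance $w$. If $R\le D\le\gamma C-R$, then*
$$\gamma C-D+\frac{LD-K^2w}{C}\ge\gamma\,\mathbb E\min\{N,C\}.$$

*Proof.* The left side minus the right side equals
$$\frac DC\,\mathbb E(N-C)^++\Big(\gamma-\frac DC\Big)\mathbb E(C-N)^+-\frac{K^2w}C\ \ge\ \frac{R\,\mathbb E|N-C|-K^2w}C .$$
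If $w>2C$, then $\mathbb E|N-C|\ge L-C\ge w/2$, which suffices.

Otherwise let $Y$ be the difference of two independent copies of $N$. Then $\mathbb EY^2=2w$ and $\mathbb EY^4\le2w+12w^2$. Hölder's inequality gives
$$\mathbb E|N-C|\ge\tfrac12\mathbb E|Y|\ge\frac w{\sqrt{1+6w}}\ge\frac w{4\sqrt C}.\qquad\square$$

*Proof of Theorem 3.* Fix a node. We first show that $D$ never increases.

For $0\le\ell\le C+1$ we have $\Pr[0\le\ell+\sigma Z\le C]\ge1/3$, so $\partial_\ell D\le-1/9$. Moreover $|\partial_\sigma D|\le1$, and a piece raises $\sigma$ by at most $\varepsilon/18$. So a piece received while $\ell<C$ lowers $D$ by at least $\varepsilon/18$. Later pieces leave $\sigma$ fixed and do not raise $D$. No piece lowers $D$ by more than $2$.

The function $\Phi(y)=\min\{y,C\}+d(y)$ is concave, and $\Phi'=d/C$ is $1/C$-Lipschitz. Thus $F+D=\mathbb E\,\Phi(\ell+\sigma Z)$ has derivative $D/C$ in $\ell$, and derivative at least $-2\sigma/C$ in $\sigma$. This gives $D_0\ge F_0+D_0\ge\Gamma_\infty C-\sigma_0^2/C$. It also shows that a piece raises $F+D$ by at least
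$$\frac\varepsilon C\big(D'-K^2(1-p)\mathbf 1\{\ell<C\}\big).$$

Let $W$ be the sum of the node's winning bids divided by $M$. Let $\ell^*$ be the sum of $\varepsilon$ over pieces it wins with unreduced bids while $\ell<C$. From now on $D$ and $F$ denote final values. Summing over pieces,
$$\alpha:=F-F_0-W\ \ge\ (D_0-D)\Big(1-\frac1{MC}\Big)-\frac{K^2\ell^*}C .$$
Since $\ell^*\le18(D_0-D)$, we have $\alpha\ge0$. Since $D_0\le\Gamma_\infty C+\sigma_0$, the potential falls by only $O(R)$ during unreduced bids, so $\ell^*=O(\sqrt C)$. Consequently
$$\alpha\ge\gamma_CC-D,\qquad\text{where }\gamma_C=\Gamma_\infty-O(C^{-3/2})-\frac1{cC}.$$

Let $\beta_{ij}$ be the smallest bid of node $j$ on the pieces of arrival $i$. We claim that $\alpha+\sum_{i\in S}\beta_{ij}\ge\gamma_Cf_j(S)$ for every $S$.

- If $D>\Gamma_\infty C-2R$, no bid was reduced. If $D<R$, bids were reduced only when the potential was at least $2R\ge D+K^2$. In both cases $\beta_{ij}\ge p_{ij}D/C$, and (1) applies.
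- Otherwise $R\le D\le\gamma_CC-R$ and $\beta_{ij}\ge p_{ij}(D-K^2(1-p_{ij}))/C$, so Lemma 6 applies.

Each piece goes to the highest bidders, so $\sum_jW_j\ge\sum_j\sum_{i\in S_j^*}\beta_{ij}$. By Lemma 5,
$$\mathrm{ALG}\ge(1-c^{-2})\sum_j(\alpha_j+W_j)\ge\big(\Gamma_\infty-O(c^{-3/2})\big)\mathrm{OPT}.\qquad\square$$

## 6 CONCLUSION

Randomness raises the competitive ratio of failure-aware assignment from $1/2$ to at least $0.54$, with no restriction on the instance. For minimum capacity $c$, the optimal deterministic ratio is $1-(1+1/c)^{-c}$, and for large $c$ a randomized algorithm comes within $O(c^{-3/2})$ of $1-1/e$. We do not claim that either randomized bound is tight. Whether $1-1/e$ is attainable for arbitrary probabilities remains open.
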